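# A complexity dichotomy for semilinear difference equations with and without function values

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper classifies the discrete boundary value problems $Au+\phi(u)=0$ in which $A$ is the positive definite matrix of a symmetric rational stencil with constant coefficients. The map $\phi$ acts coordinatewise by bounded, possibly nonmonotone, piecewise linear functions given by circuits, and the tolerance is written in binary. Such a system is the optimality condition of a coercive function. If changes of sign of the unknowns make all off-diagonal coefficients nonpositive, the system on each fixed grid is solvable in polynomial time from the gradient alone. For every other such stencil, in any space dimension and on every sufficiently large fixed grid, the problem is PPAD-complete without function values and CLS-complete with them. The same condition separates polylogarithmic from polynomial evaluation counts for deterministic methods, with no complexity assumption.

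**Keywords:** gradient-only methods; boundary value problem; comparison principle; PPAD; CLS

## 1 Introduction

We study the system

$$g(u):=Au+\phi(u)=0,\qquad \phi(u)=(\phi_1(u_1),\dots,\phi_n(u_n))^T, \tag{1}$$

where $A$ is a rational symmetric positive definite matrix and each $\phi_i$ is bounded and Lipschitz continuous. Finite differences bring semilinear boundary value problems to this form [1]. The map $g$ is the gradient of the coercive function

$$f(u)=\tfrac12u^TAu+\sum_{i=1}^n\int_0^{u_i}\phi_i(t)\,dt, \tag{2}$$

so a solution exists. A differential equation, however, supplies the functions $\phi_i$ and not their integrals.

The conjugate gradient methods of Hager and Zhang [2] and of Dai and Kou [3] evaluate $f$ in their line searches. Following Dong [4], Huang and Liu [5] removed these evaluations, with boundary value problems as the intended application, and proposed general nonlinear equations as the next target. Their descent lemma assumes that $g$ is monotone along each step. Other guarantees for symmetric systems assume uniform nondegeneracy of the Jacobian [6, 7]. Without such assumptions, three questions arise. Which discretizations can be solved efficiently to high accuracy? Does the absence of $f$ matter? Is (1) any easier than a general nonlinear equation?

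The relevant complexity classes are PPAD, which captures approximate Brouwer fixed points [8], and PLS, which captures local search with a computable objective. Fearnley, Goldberg, Hollender and Savani [9] proved that finding an approximate KKT point on a square, given the objective and its gradient, is complete for $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$. The closest work to ours is the recent preprint [10, Corollary 1], which shows that this problem becomes PPAD-complete when only the gradient is given. Both statements concern arbitrary bivariate circuits that are promised to compute a gradient. In (1) there is no promise, every nonlinearity has one variable, and the difference scheme dictates all coupling between the variables.

We answer the three questions for all symmetric positive definite stencils with constant rational coefficients. Call a stencil *cooperative* if changes of sign of the unknowns make its off-diagonal coefficients nonpositive. This is the sign condition behind the discrete comparison principle. In the input model of Section 2, Theorem 4.1 gives the following classification on every sufficiently large fixed grid.

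| Stencil | $f$ and $g$ given | only $g$ given |
|---|---|---|
| cooperative | polynomial time | polynomial time |
| not cooperative | CLS-complete | PPAD-complete |

The first row follows from known results on monotone maps. The second row is our contribution. It shows, for example, that every approximate Brouwer problem, in any dimension and with no symmetry, reduces to the five-point beam equation on one fixed grid. Unless $\mathrm{PPAD}=\mathrm{CLS}$, no such reduction can also supply the values of $f$.

The proof rests on a property of cycles that violate the sign condition. After a change of the diagonal, such a cycle behaves as a rigid body with two degrees of freedom. Every noncooperative stencil contains long chains of these bodies, and a chain can carry out a computation with two real registers.

Several ingredients have precedents. Semidefinite matrices of nullity two on such cycles occur in the theory of signed graphs [11], and factorization into positive definite matrices goes back to Ballantine [12]. Our table look-ups follow the idea of Kolmogorov's superposition theorem [13]. Penalty simulation of circuits appears in [14], and Fenchel penalties for nonlinear layers in [15]. Lemmas 3.2 and 3.3 are versions of the planar results of [10] and [9] in the special form needed here. The first is proved without using [10].

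Section 2 fixes the model and gives the algorithm for cooperative matrices. Section 3 proves the complexity bounds under a condition on $A$. Section 4 verifies that condition for difference schemes, and Section 5 concludes.

## 2 Model and algorithm

We write $\|\cdot\|$ for the Euclidean norm and $\pi_R(t)=\max\{-R,\min\{t,R\}\}$.

A *table* consists of positive rationals $\delta,\rho$, a positive integer $M$, and a Boolean circuit that outputs an integer $c_k$ for each integer $|k|\le M$. All numbers are in binary. The table represents the continuous function that equals $\rho c_k$ at $k\delta$, is linear between these nodes, and is constant beyond them.

In a *summed table* the circuit outputs integers $s_{-M},\dots,s_{M+1}$ instead, and $c_k=s_{k+1}-s_k$. Integrals of the function then telescope, so they can be computed exactly in polynomial time.

Problem $\mathrm G(A)$ is the following. Given a rational $\varepsilon\in(0,1]$ and tables $\phi_1,\dots,\phi_n$, find a rational $u$ with

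$$\|Au+\phi(u)\|_\infty\le\varepsilon. \tag{3}$$

Problem $\mathrm{FG}(A)$ is the same with summed tables, so that $f$ is available too.

The graph of $A$ joins $i\ne j$ when $A_{ij}\ne0$. A cycle is *frustrated* if an odd number of its edges have $A_{ij}>0$. By Harary's theorem [16], there is no frustrated cycle exactly when $\Sigma A\Sigma$ has nonpositive off-diagonal entries for some diagonal matrix $\Sigma$ with entries $\pm1$. We then call $A$ *cooperative*.

We use the following published results.

**(R1)** An *end-of-line graph* is a directed graph on $\{0,\dots,N-1\}$, given by successor and predecessor circuits. All in-degrees and out-degrees are at most one, and vertex $0$ has in-degree zero and out-degree one. An *end* is a nonzero vertex whose two degrees differ. Finding an end is the defining problem of PPAD. Finding an approximate fixed point of a polynomial-time computable self-map of a cube, with a given Lipschitz bound, is in PPAD [8].

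**(R2)** The planar Brouwer problem is PPAD-hard [17]. Recording the signs of the two components of the displacement on a fine grid gives the following form. From an end-of-line graph one can construct an integer $K\ge1$ and a circuit for $\ell:\{-K,\dots,K\}^2\to\{0,1\}^2$, with $\ell_i(v)=0$ for $v_i=-K$ and $\ell_i(v)=1$ for $v_i=K$. Any unit square on whose corners neither $\ell_1$ nor $\ell_2$ is constant yields an end.

**(R3)** A point $x\in[0,1]^2$ is an $\varepsilon$-KKT point of $p$ if $\partial_ip(x)\le\varepsilon$ whenever $x_i>0$, and $\partial_ip(x)\ge-\varepsilon$ whenever $x_i<1$. Finding one is CLS-hard when $p$ and $\nabla p$ are polynomial-time computable with given Lipschitz bounds, and $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ [9]. For functions with $1$-Lipschitz gradient, deterministic methods need $\Omega(\varepsilon^{-1/2})$ evaluations of $p$ and $\nabla p$ in the worst case [18].

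**(R4)** For fixed $n$, nested bisection finds a fixed point of an order-preserving self-map of $\{1,\dots,N\}^n$ with $O(\log^nN)$ evaluations [19]. For variable $n$ the problem is in PLS [20].

**Algorithm 2.1** (for cooperative $A$)

- **Step 0.** Find $\Sigma$ by a graph search. Replace $A$ by $\Sigma A\Sigma$ and $\phi(u)$ by $\Sigma\phi(\Sigma u)$.
- **Step 1.** Choose integers $R>(n+\sup\|\phi\|)/\lambda_{\min}(A)$, $\Lambda\ge\max_i(A_{ii}+\operatorname{Lip}\phi_i)$ and $D\ge\Lambda/\varepsilon$.
- **Step 2.** On the grid $\Gamma=D^{-1}\mathbb Z^n\cap[-R,R]^n$ define
$$T_i(u)=\pi_R\big(D^{-1}\lfloor D(u_i-g_i(u)/\Lambda)\rfloor\big).$$
- **Step 3.** Find a fixed point $u$ of $T$ by nested bisection, and return $\Sigma u$.

## 3 Complexity analysis

The lower bounds use the following condition. We have not tried to optimize the value of $r$.

**Assumption 1** For $r=10^4$ there are pairwise disjoint index sets $C_0,\dots,C_r$ and $B_1,\dots,B_r$ with these properties.

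1. Each $C_k$ induces a frustrated cycle without chords, and $A_{C_jC_k}=0$ for $j\ne k$.
2. Each $B_k$ has two elements. For $j\in\{k-1,k\}$ the block $A_{B_kC_j}$ has rank two and exactly two nonzero columns. For all other $j$ it is zero.

Throughout the constructions $A$ is fixed. A real function is called *computable* if it can be evaluated at rational points to any requested number of bits in polynomial time.

The *size* of the data is a common integer bound, at least $2$, for the numerators and denominators of the rational parameters and for the stated bounds on the functions. Constants in $O(\cdot)$ are uniform in the variables and do not depend on the parameter about to be chosen. Each arises from a bounded number of arithmetic operations, so it is at most a fixed power of the current size. A "small" parameter is the reciprocal of a sufficiently high fixed power of that size. Thus every construction raises the size to at most a fixed power, and bit lengths stay polynomial.

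A *shear* is a map
$$(x_1,x_2)\mapsto(x_1,x_2+\zeta(x_1))\quad\text{or}\quad(x_1,x_2)\mapsto(x_1+\zeta(x_2),x_2),$$
where $\zeta\in C^2$ and $\zeta,\zeta',\zeta''$ are bounded. A *shear sum* is a function

$$F(x)=\tfrac12\|x\|^2+\sum_{l=1}^{34}\Psi_l(U_l(x)),\qquad x\in\mathbb R^2. \tag{4}$$

Here each $U_l$ is one coordinate of a composition of at most three shears, and each $\Psi_l'$ is bounded and Lipschitz. All $\zeta$ and $\Psi_l'$ must be computable, with known bounds. If their antiderivatives are computable too, we say that $F$ *has primitives*.

Fix a nondecreasing piecewise polynomial $s\in C^3$, with rational coefficients, such that $s=0$ on $(-\infty,0]$ and $s=1$ on $[1,\infty)$.

We first show that stationary points of shear sums are hard to find.

**Lemma 3.1** *From an end-of-line graph on $N$ vertices one can construct computable Lipschitz functions $\alpha,\beta$ with $|\alpha|\le2N^2$ and $|\beta|\le N^2$ such that*

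$$W(t,\tau)=\alpha(t+\tau)-\alpha(t)+\beta(t+N\tau)-\beta(t) \tag{5}$$

*satisfies $W(t,1)=1$, unless $\lfloor t\rfloor$ or $\lceil t\rceil$ is congruent to an end modulo $N$.*

*Proof* Write $[\cdot]$ for an indicator. Put $\mu(p,q)=[p>q]-[p>v]$ if there is an edge $q\to v$, and $\mu(p,q)=0$ if $q$ has no successor. Put $\nu(p,q)=[q>v]-[q>p]$ if there is an edge $v\to p$, and $\nu(p,q)=0$ if $p$ has no predecessor. For $0\le p,q<N$,

$$\mu(p+1,q)-\mu(p,q)=\operatorname{out}(q)[p=q]-[q\to p],$$
$$\nu(p,q+1)-\nu(p,q)=[q\to p]-\operatorname{in}(p)[p=q].$$

Moreover, $\mu(0,q)=\mu(N,q)=\nu(p,0)=\nu(p,N)=0$.

For an integer $k\equiv p+Nq\pmod{N^2}$ with $0\le p,q<N$, define

$$\alpha(k)=\big((k-1)\bmod N^2\big)+N^2\mu(p,q),\qquad\beta(k)=N^2\nu(p,q).$$

The identities above give

$$W(k,1)=1-N^2[p=q=0]+N^2[p=q]\big(\operatorname{out}(p)-\operatorname{in}(p)\big).$$

This equals $1$ unless $p$ is an end. Extend $\alpha$ and $\beta$ linearly between consecutive integers. Then $W(\cdot,1)$ is also linear between them, which proves the claim. □

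**Lemma 3.2** *From an end-of-line graph one can construct a shear sum $F$ such that every rational $x$ with $\|\nabla F(x)\|\le1/4$ yields an end in polynomial time.*

*Proof* Take $K$ and $\ell$ from (R2), and extend $\ell$ to $\mathbb Z^2$ by $\ell(v)=\ell(\pi_Kv_1,\pi_Kv_2)$. Set $K'=K+6N^2+1$ and $J=2K'+1$. In this proof $j=3-i$.

Define $T_i(Jv_i+v_j)=\ell_i(v)$ for $\|v\|_\infty\le K'$. These arguments are distinct consecutive integers. Interpolate by
$$T_i(k+t)=(1-s(t))T_i(k)+s(t)T_i(k+1),\qquad 0\le t\le1,$$
and extend by constants. For $c\in\{0,1\}$ put

$$r_c(t)=\lfloor t\rfloor+s\big(4(t-\lfloor t\rfloor)-2c\big),\qquad |t|\le K',$$

again extended by constants. Let $\omega_0:\mathbb R\to[0,1]$ be continuous, piecewise linear and $1$-periodic, equal to $0$ on $[0,\frac14]$ and to $1$ on $[\frac12,\frac34]$. Let $\omega_1=1-\omega_0$. Finally, put

$$\tau_{ic}(x)=T_i\big(x_j+Jr_c(x_i)\big),\qquad \mathcal S(x)=\{\lfloor x_1\rfloor,\lceil x_1\rceil\}\times\{\lfloor x_2\rfloor,\lceil x_2\rceil\}.$$

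If $\|x\|_\infty\le K'$ and $\omega_c(x_i)>0$, then $r_c(x_i)\in\{\lfloor x_i\rfloor,\lceil x_i\rceil\}$. In that case $\tau_{ic}(x)$ is a convex combination of the values of $\ell_i$ on $\mathcal S(x)$.

For $h>0$ define

$$F(x)=\tfrac12\|x\|^2-\sum_i\int_0^{x_i}\big(\pi_K(t)+\tfrac12\big)dt+\sum_{i,c}\left(\int_{x_i}^{x_i+h\tau_{ic}(x)}\omega_c(t)\alpha(t/h)\,dt+\int_{x_i}^{x_i+Nh\tau_{ic}(x)}\omega_c(t)\beta(t/h)\,dt\right).$$

Each of the eight upper limits in the last sum is a coordinate of a composition of two shears. Hence $F$ is a shear sum with at most ten nonzero terms. Since $\alpha,\beta,\nabla\tau_{ic}$ are bounded and $\omega_c$ is Lipschitz,

$$\partial_iF(x)=x_i-\pi_K(x_i)-\tfrac12+\sum_c\omega_c(x_i)W\big(x_i/h,\tau_{ic}(x)\big)+O(h). \tag{6}$$

Choose $h$ so small that the error is at most $1/8$.

Let $\|\nabla F(x)\|\le1/4$. Since $|W|\le6N^2$, (6) gives $\|x\|_\infty\le K'$. If $W(x_i/h,1)\ne1$ for some $i$, Lemma 3.1 yields an end. Assume therefore that $W(x_i/h,1)=1$ for both $i$.

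If $\ell_i=1$ throughout $\mathcal S(x)$, then $x_i>-K$ and the sum in (6) equals $1$. Hence $\partial_iF(x)\ge3/8$, a contradiction. If $\ell_i=0$ throughout $\mathcal S(x)$, then $x_i<K$ and the sum vanishes, because $W(t,0)=0$. Hence $\partial_iF(x)\le-3/8$, again a contradiction.

So neither label is constant on $\mathcal S(x)$. This forces $\|x\|_\infty<K$, and (R2) yields an end. □

**Lemma 3.3** *From an instance $(p,\varepsilon)$ of (R3) one can construct a shear sum $F$ with primitives and a number $\eta>0$ such that every $x$ with $\|\nabla F(x)\|\le\eta$ yields an $\varepsilon$-KKT point of $p$.*

*Proof* Let $\mathcal N$ be the quadratic B-spline with knots $0,1,2,3$. For a large integer $K$, let $v$ range over $\{-2,\dots,K-1\}^2$ and put

$$p_v=(K+1)\,p\Big(\frac{v_1+2}{K+1},\frac{v_2+2}{K+1}\Big),\qquad G(x)=\sum_vp_v\,\mathcal N(x_1-v_1)\,\mathcal N(x_2-v_2).$$

On $\Omega=[0,K]^2$, the derivative $\partial_iG(x)$ is a convex combination of differences $p_v-p_{v-e_i}$ with $\|v-x\|_\infty\le3$. Therefore

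$$\nabla G(x)=\nabla p(x/K)+O(1/K),\qquad x\in\Omega. \tag{7}$$

Let $\xi$ be the derivative of $t\,s(2t+1)\,s(7-2t)$. It equals $1$ on $[0,3]$. Both $\xi$ and this antiderivative vanish outside $(-\frac12,\frac72)$. Put $J=4K$. For $e\in\{0,1,2,3\}$ and $c\in\{0,1,2,3\}^2$, with congruences modulo $4$, define

$$b_e(t)=\sum_{k\equiv e,\ |k|\le J^2}\mathcal N(t-k),\qquad I_e(t)=\int_0^tb_e,\qquad r_e(t)=\sum_{k\equiv e,\ -2\le k<K}k\,\xi(t-k),$$

$$T_c(t)=\sum_{v\equiv c}p_v\,\xi(t-Jv_1-v_2),\qquad y_c=x_2+Jr_{c_1}(x_1).$$

At most one term of each sum is nonzero at a given point. The same holds for the termwise antiderivatives of $r_e$ and $T_c$, which are therefore computable. The function $b_e$ is piecewise polynomial, periodic on a known interval and zero outside it. Thus $I_e$ and its antiderivative have closed forms.

Let $x\in\Omega$. If $b_{c_1}(x_1)\ne0$, then $x_1\in(v_1,v_1+3)$ for one $v_1\equiv c_1$. Hence $y_c=x_2+Jv_1$ and $b_{c_2}(y_c)=b_{c_2}(x_2)$. If this number is nonzero too, then $x_2\in(v_2,v_2+3)$ for one $v_2\equiv c_2$, and $T_c(y_c)=p_v$. Consequently,

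$$G(x)=\sum_cb_{c_1}(x_1)\,b_{c_2}(y_c)\,T_c(y_c),\qquad x\in\Omega.$$

Now set

$$\tilde G(x)=h^{-2}\sum_c\Big[I_{c_2}\big(y_c+hI_{c_1}(x_1+hT_c(y_c))\big)-I_{c_2}\big(y_c+hI_{c_1}(x_1)\big)\Big].$$

This has 32 terms of the kind allowed in (4). The contribution of $c$ equals

$$\int_0^1b_{c_2}\big(y_c+hI_{c_1}(x_1+\lambda hT_c(y_c))\big)\,b_{c_1}\big(x_1+\lambda hT_c(y_c)\big)\,T_c(y_c)\,d\lambda .$$

Since $b_e'$ is Lipschitz, differentiation gives $\nabla\tilde G=\nabla G+O(h)$ on $\Omega$.

The function $F=\frac12\operatorname{dist}(\cdot,\Omega)^2+\theta\tilde G$ is a shear sum with primitives. Suppose that $\|\nabla F(x)\|\le\eta:=\theta^2$, and let $\bar x$ be the projection of $x$ onto $\Omega$. Then $x-\bar x=O(\theta)$, and so

$$\nabla\tilde G(\bar x)=-(x-\bar x)/\theta+O(\theta).$$

We have $x_i-\bar x_i\ge0$ if $\bar x_i>0$, and $x_i-\bar x_i\le0$ if $\bar x_i<K$. Choose $K$ large, then $h$ small, then $\theta$ small. By (7), $\bar x/K$ is an $\varepsilon$-KKT point. □

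Next we unfold a shear sum into a chain of planar variables.

**Lemma 3.4** *Let $\mathcal D_0,\dots,\mathcal D_r\subset\mathbb Q^2$ be fixed finite sets, each consisting of at least three pairwise linearly independent vectors. Given a shear sum $F$ and $\eta>0$, one can construct $\eta'>0$ and a function*

$$E(q)=\sum_{k=0}^r\sum_{a\in\mathcal D_k}V_{ka}(a^Tq_k)-\sum_{k=1}^rq_{k-1}^Tq_k,\qquad q_k\in\mathbb R^2, \tag{8}$$

*with the following properties.*

1. *Each $V_{ka}'(t)$ is a rational multiple of $t$ plus a bounded Lipschitz computable function. If $F$ has primitives, $V_{ka}$ is computable.*
2. *The quadratic form left when the bounded parts are dropped is positive definite.*
3. *If $\|\nabla E(q)\|\le\eta'$, then $\|\nabla F(q_0)\|\le\eta$.*

*Proof* **Step 1: a program for $F$.** A *gate* is a $C^2$ function $\chi$ with $\frac12\le\chi'\le2$ for which $\chi(t)-t$ and $\chi''$ are bounded. The inverse of a computable gate is a gate, and it is computable by bisection. If $X'=\chi$, then $t\chi^{-1}(t)-X(\chi^{-1}(t))$ is an antiderivative of $\chi^{-1}$.

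An *instruction* $(M,\Theta,\chi)$, with $M\in\mathbb Q^{2\times2}$ and $\det M>0$, acts on $z\in\mathbb R^2$ in three stages. It replaces $z$ by $Mz$, adds $\Theta(z_1)$ to a running total, and replaces $z_1$ by $\chi(z_1)$.

Given a shear function $\zeta$, take a positive integer $c\ge2\sup|\zeta'|$ and the gate $\chi(t)=t+\zeta(t)/c$. The assignments

$$z_2\leftarrow z_2-cz_1,\qquad z_1\leftarrow\chi(z_1),\qquad z_2\leftarrow z_2+cz_1,\qquad z_1\leftarrow\chi^{-1}(z_1)$$

add $\zeta(z_1)$ to $z_2$ and use two instructions. With a quarter turn and its inverse, either kind of shear takes at most three instructions. Adding a function of either coordinate to the total takes at most two.

For each term of (4), apply its shears, add the term, and undo the shears. This gives at most $34\cdot20=680$ instructions $(M_j,\Theta_j,\chi_j)$. Started from $x$, their total is $F(x)-\frac12\|x\|^2$.

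**Step 2: gradient maps.** Every rational $2\times2$ matrix of positive determinant is a product of 13 rational symmetric positive definite matrices. Indeed, elimination writes it as a positive diagonal matrix times four unit triangular matrices. If $L$ is unit triangular and $D=\operatorname{diag}(2,1)$, then $DL=PDP^{-1}$ for a rational $P$, and

$$L=D^{-1}\,(PDP^T)\,(PP^T)^{-1}.$$

We now choose strongly convex functions $X_1,\dots,X_r$ on $\mathbb R^2$, and write $X_k^*$ for their convex conjugates. Let $a^\perp=(-a_2,a_1)^T$. For instruction $j$, pick $a_j\in\mathcal D_{14j-1}$ and a multiple $b_j$ of a vector in $\mathcal D_{14j}$ with $a_j^Tb_j=1$. The matrix $P_j$ with rows $a_j^T$ and $(b_j^\perp)^T$ has determinant one, and its inverse has columns $b_j$ and $a_j^\perp$. Define

$$X_{14j}(y)=\int_0^{a_j^Ty}\chi_j(t)\,dt+\tfrac12\big((b_j^\perp)^Ty\big)^2.$$

Up to an additive constant,

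$$X_{14j}^*(y)=\int_0^{b_j^Ty}\chi_j^{-1}(t)\,dt+\tfrac12\big((a_j^\perp)^Ty\big)^2.$$

Let $X_{14j-13},\dots,X_{14j-1}$ be positive definite quadratic forms whose gradients, applied in this order, compose to $P_j^{-1}M_jP_{j-1}^{-T}$, where $P_0=I$. Since $14\cdot680\le r$, all instructions fit. For the remaining $k$, let $X_k=\frac12\|\cdot\|^2$.

Put $\bar q_0(x)=x$ and $\bar q_k=\nabla X_k(\bar q_{k-1})$. By induction, $\bar q_{14j}$ is $P_j^T$ times the state after instruction $j$, and $a_j^T\bar q_{14j-1}$ is the argument of $\Theta_j$. Hence

$$F(x)=\tfrac12\|x\|^2+\sum_j\Theta_j\big(a_j^T\bar q_{14j-1}(x)\big). \tag{9}$$

**Step 3: the function $E$.** For small $\theta>0$ let

$$E(q)=\sum_{k=1}^re_k+\theta\Big(\tfrac12\|q_0\|^2+\sum_j\Theta_j(a_j^Tq_{14j-1})\Big),$$

where $e_k=X_k(q_{k-1})+X_k^*(q_k)-q_{k-1}^Tq_k$.

The squares of three pairwise independent linear forms span all quadratic forms on $\mathbb R^2$. Thus $E$ has the form (8) and satisfies property 1. Its quadratic part is

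$$\tfrac\theta2\|q_0\|^2+\tfrac12\sum_k(q_k-S_kq_{k-1})^TS_k^{-1}(q_k-S_kq_{k-1})$$

with positive definite matrices $S_k$. This proves property 2.

**Step 4: stationary points.** Suppose that $\|\nabla E(q)\|\le\eta':=\theta^2$. Put $d_k=q_k-\nabla X_k(q_{k-1})$ and $d_{r+1}=0$. For $k\ge1$,

$$\nabla_{q_k}E=\big(\nabla X_k^*(q_k)-q_{k-1}\big)-d_{k+1}+O(\theta).$$

The map $\nabla X_k$ is Lipschitz and inverse to $\nabla X_k^*$, so $\|d_k\|=O(\|\nabla X_k^*(q_k)-q_{k-1}\|)$. Backward induction gives $d_k=O(\theta)$. Forward induction then gives $q_k=\bar q_k(q_0)+O(\theta)$.

Take a unit vector $v_0$, and let $v_k$ be the derivative of $\bar q_k$ at $q_0$ in the direction $v_0$. The Hessians of $X_k$ and $X_k^*$ are bounded and Lipschitz. Hence $v_k=O(1)$, and

$$v_k=\nabla^2X_k(q_{k-1})v_{k-1}+O(\theta),\qquad \nabla X_k^*(q_k)-q_{k-1}=\nabla^2X_k(q_{k-1})^{-1}d_k+O(\theta^2).$$

The derivative of $e_k$ in the direction $v=(v_0,\dots,v_r)$ is therefore

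$$d_k^T\big(\nabla^2X_k(q_{k-1})^{-1}v_k-v_{k-1}\big)+O(\theta^2)=O(\theta^2).$$

By (9) and the Lipschitz continuity of $\Theta_j'$,

$$\nabla E(q)^Tv=\theta\,\nabla F(q_0)^Tv_0+O(\theta^2).$$

The left side is $O(\theta^2)$, so $\nabla F(q_0)=O(\theta)$. Property 3 follows for small $\theta$. □

The next lemma supplies the planar variables. It is the step that requires frustration.

**Lemma 3.5** *Let $C$ induce a frustrated cycle of length $m\ge3$ without chords. There is a rational positive semidefinite matrix $Z$ that agrees with $A_{CC}$ off the diagonal and whose kernel is the range of a rational $m\times2$ matrix $Y$ with pairwise linearly independent rows.*

*Proof* Changes of sign of the coordinates preserve the claim. We may thus assume that $A_{i,i+1}=-c_i$ for $i<m$ and $A_{m1}=c_m$, with all $c_i>0$.

For $i<m$ let $v_i=(1,t_i)$, where $t_i=\sum_{j<i}1/c_j$. Since $t_{m-1}>0$, there is a unique $v_m\in\mathbb Q^2$ with

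$$\det(v_1,v_m)=1/c_m,\qquad\det(v_{m-1},v_m)=1/c_{m-1}.$$

Each $v_i$ with $i<m$ is a convex combination of $v_1$ and $v_{m-1}$. It follows that $\det(v_i,v_j)>0$ for all $i<j$. Let $Y$ have rows $v_1,\dots,v_m$.

Put $v_0=-v_m$, $v_{m+1}=-v_1$ and $c_0=c_m$. Then $c_i\det(v_i,v_{i+1})=1$ for $0\le i\le m$. Hence $c_{i-1}v_{i-1}+c_iv_{i+1}$ is a rational multiple of $v_i$. Taking the multiplier as $Z_{ii}$ gives $ZY=0$.

The vector with entries $y_i=\det(v_1,v_i)+\det(v_i,v_m)$ is positive and lies in the range of $Y$. Since $Zy=0$, every $u$ with $u_1=u_m=0$ satisfies

$$u^TZu=-\sum_{i<j}Z_{ij}y_iy_j\Big(\frac{u_i}{y_i}-\frac{u_j}{y_j}\Big)^2=\sum_{i=1}^{m-1}c_iy_iy_{i+1}\Big(\frac{u_i}{y_i}-\frac{u_{i+1}}{y_{i+1}}\Big)^2.$$

This is positive unless $u=0$. Because $v_1$ and $v_m$ are independent, such vectors $u$ form a complement to the range of $Y$. The claim follows. □

**Lemma 3.6** *Let $A$ satisfy Assumption 1. Given a shear sum $F$ and $\eta>0$, one can construct a rational diagonal matrix $\Delta$ with $A+\Delta$ positive definite, a bounded Lipschitz computable coordinatewise map $\gamma$, a number $\eta''\in(0,1]$, and a rational linear map $u\mapsto x$ such that*

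$$\|(A+\Delta)u+\gamma(u)\|\le\eta''\quad\Longrightarrow\quad\|\nabla F(x)\|\le\eta. \tag{10}$$

*If $F$ has primitives, the components of $\gamma$ have computable antiderivatives.*

*Proof* Take $Z_k$ and $Y_k$ for $C_k$ from Lemma 3.5. Any two rows of $Y_k$ are independent. Assumption 1 therefore shows that

$$L_k=(A_{B_kC_{k-1}}Y_{k-1})^T(A_{B_kC_k}Y_k)$$

is invertible. Replacing $Y_k$ by $Y_kL_k^{-1}$ successively for $k=1,\dots,r$, we arrange that every $L_k=I$.

Let $\mathcal C=\bigcup_kC_k$, $Z=\operatorname{diag}(Z_k)$, $Y=\operatorname{diag}(Y_k)$ and $H=\sum_kA_{\mathcal CB_k}A_{B_k\mathcal C}$. Then $\frac12q^TY^THYq$ equals $\sum_kq_{k-1}^Tq_k$ plus quadratic forms in the individual $q_k$.

Apply Lemma 3.4 with $\mathcal D_k$ equal to the set of rows of $Y_k$. The individual quadratic forms can be absorbed into the functions $V_{ka}$. We obtain a rational diagonal matrix $V$ and a bounded Lipschitz coordinatewise map $\gamma_0$ on $\mathbb R^{\mathcal C}$ with

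$$\nabla E(q)=Y^T\big((V-H)Yq+\gamma_0(Yq)\big), \tag{11}$$

where $Y^T(V-H)Y$ is positive definite.

For small $t>0$, choose the diagonal of $Q=A+\Delta$ as follows:

- on $\mathcal C$, so that $Q_{\mathcal{CC}}=Z+tV$;
- on the sets $B_k$, equal to $t^{-1}$;
- on all other indices, equal to $t^{-2}$.

Let $\gamma=t\gamma_0$ on $\mathcal C$ and $\gamma=0$ elsewhere.

The block of $Q$ outside $\mathcal C$ is positive definite. Its inverse is $t$ times the coordinate projection onto $\bigcup_kB_k$, plus $O(t^2)$. The Schur complement on $\mathcal C$ is thus

$$S=Z+t(V-H)+O(t^2).$$

Write $y=y'+y''$ with $y'\in\ker Z$ and $y''\perp\ker Z$. For some $c_0>0$ with $1/c_0=O(1)$,

$$y^TZy\ge c_0\|y''\|^2,\qquad y^T(V-H)y\ge c_0\|y'\|^2-O(\|y''\|^2).$$

Hence $y^TSy\ge\frac12c_0t\|y\|^2$ for small $t$. In particular, $Q$ is positive definite.

Suppose that $\|Qu+\gamma(u)\|\le\eta'':=t^2$, and put $y=u_{\mathcal C}$. Eliminating the other coordinates gives

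$$Sy+t\gamma_0(y)=O(t^2). \tag{12}$$

The lower bound on $S$ yields $y=O(1)$, and then (12) yields $Zy=O(t)$. So $y=Yq+O(t)$ for $q=(Y^TY)^{-1}Y^Ty$.

Multiply (12) by $Y^T/t$, and use $Y^TZ=0$ and (11). The result is $\nabla E(q)=O(t)$. For small $t$, Lemma 3.4 gives (10) with $x=q_0$. □

The term $\Delta u$ is unbounded, so it is not yet part of a table. It must be truncated without creating new solutions.

**Lemma 3.7** *For $\Delta,\gamma,\eta''$ as in Lemma 3.6, one can construct tables $\phi_i$ and a tolerance $\varepsilon$ such that (3) implies $\|(A+\Delta)u+\gamma(u)\|\le\eta''$. If the components of $\gamma$ have computable antiderivatives, the tables can be summed tables.*

*Proof* Choose integers

$$b\ge1+\sup\|\gamma\|,\qquad R_0\ge\frac b{\lambda_{\min}(A+\Delta)},\qquad R_1\ge\max\Big\{R_0,\frac{b+n\|\Delta\|R_0}{\lambda_{\min}(A)}\Big\}.$$

Let $R(i)=R_0$ if $\Delta_{ii}<0$, and $R(i)=R_1$ otherwise. Put

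$$\hat\phi_i(t)=\Delta_{ii}\pi_{R(i)}(t)+\gamma_i(\pi_{R_1}(t)).$$

This function is Lipschitz and is constant on each side of $[-R_1,R_1]$. Let $\varepsilon=\eta''/(2n)$. Sampling with small $\delta,\rho$ and $M\delta\ge R_1$ gives a table $\phi_i$ within $\varepsilon$ of $\hat\phi_i$ everywhere.

If an antiderivative $\hat\Phi_i$ is computable, take instead an integer $s_k$ within $1$ of $\hat\Phi_i(k\delta)/(\rho\delta)$. Then $\rho(s_{k+1}-s_k)=\hat\phi_i(k\delta)+O(\rho+\delta)$, so a summed table achieves the same accuracy.

Now (3) implies $\|Au+\hat\phi(u)\|\le\eta''\le1$. Taking the inner product with $u$ gives

$$u^TAu+\sum_i\Delta_{ii}u_i\pi_{R(i)}(u_i)\le b\|u\|. \tag{13}$$

The sum is at least $-n\|\Delta\|R_0\|u\|$, so $\|u\|\le R_1$. In this range its $i$th term is at least $\Delta_{ii}u_i^2$, whatever the sign of $\Delta_{ii}$. Thus (13) gives $u^T(A+\Delta)u\le b\|u\|$, and $\|u\|\le R_0$. No truncation is active at such a point, so $\hat\phi(u)=\Delta u+\gamma(u)$. □

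We can now state the bounds. For evaluation counts, a *$\kappa$-instance* is one with $|\phi_i|\le\kappa$, $\operatorname{Lip}\phi_i\le\kappa$ and $\varepsilon=1/\kappa$, where $\kappa\ge2$ is known and the functions are accessible only through evaluations.

**Theorem 3.1** *Let $A$ be rational, symmetric and positive definite.*

1. *$\mathrm G(A)$ is in PPAD and $\mathrm{FG}(A)$ is in CLS. For cooperative $A$, $\mathrm G(A)$ is in CLS. These statements remain true when $A$ is part of the input.*
2. *For fixed cooperative $A$, Algorithm 2.1 solves $\mathrm G(A)$ in polynomial time. It uses $O(\log^n\kappa)$ evaluations of $g$ on a $\kappa$-instance.*

*Proof* Take $R,\Lambda,D,\Gamma$ as in Algorithm 2.1. The map $u\mapsto-A^{-1}\phi(u)$ is a Lipschitz self-map of $[-R,R]^n$, and its sufficiently accurate fixed points satisfy (3). By (R1), both problems are in PPAD.

Suppose that $u\in\Gamma$ satisfies, for all $i$,

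$$g_i(u)\le\varepsilon\ \text{ if }u_i>-R,\qquad g_i(u)\ge-\varepsilon\ \text{ if }u_i<R. \tag{14}$$

Then $u^Tg(u)\le n\|u\|$, so $\|u\|<R$ by the choice of $R$. Hence (14) implies (3).

If (14) fails, a move to an adjacent grid point lowers $f$ by at least
$$\frac{\varepsilon}{D}-\frac{\Lambda}{2D^2}\ge\frac{\varepsilon}{2D}.$$
With summed tables $f$ is computable, so $\mathrm{FG}(A)$ is in PLS, and hence in CLS.

Let $A$ be cooperative. After Step 0, each $u_i-g_i(u)/\Lambda$ is nondecreasing in every variable. Thus $T$ is order-preserving. At a fixed point, $g_i(u)\le0$ if $u_i>-R$, and $g_i(u)>-\Lambda/D\ge-\varepsilon$ if $u_i<R$. So (14) holds. The remaining assertions follow from (R4). □

**Theorem 3.2** *Let $A$ be a fixed rational symmetric positive definite matrix that satisfies Assumption 1.*

1. *$\mathrm G(A)$ is PPAD-complete.*
2. *$\mathrm{FG}(A)$ is CLS-complete.*
3. *There is $c>0$ such that every deterministic method that solves all $\kappa$-instances needs $\Omega(\kappa^c)$ evaluations in the worst case, even if each evaluation returns both $f$ and $g$.*

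*Proof* Membership is Theorem 3.1. Lemmas 3.2, 3.6 and 3.7 reduce the end-of-line problem to $\mathrm G(A)$. Lemmas 3.3, 3.6 and 3.7 reduce the problem in (R3) to $\mathrm{FG}(A)$. This proves the first two assertions.

For the third, apply the second reduction to a function $p$ with $1$-Lipschitz gradient, given by an oracle, and a small tolerance $\varepsilon_0$. We may assume that $p(0)=0$. We may also assume that $\|\nabla p(0)\|_\infty\le2$. Otherwise one partial derivative has constant sign on the square, and bisection along an edge finds an $\varepsilon_0$-KKT point with $O(\log(1/\varepsilon_0))$ evaluations.

All parameters of the reduction can now be chosen from $\varepsilon_0$ alone, and they have size at most $\varepsilon_0^{-b}$ for a constant $b$. It therefore suffices to solve a $\kappa$-instance with $\kappa=\varepsilon_0^{-b}$.

The function $p$ enters only through the functions $T_c$ of Lemma 3.3 and their antiderivatives. Each value of these needs at most one value of $p$. Allowing for the bisections that invert gates, one evaluation of $f$ and $g$ needs $O(\log\kappa)$ values of $p$. By (R3), the method must make $\Omega(\kappa^{1/(2b)}/\log\kappa)$ evaluations. □

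## 4 Difference schemes

A *symmetric stencil* is a finitely supported function $\sigma:\mathbb Z^d\to\mathbb Q$ with $\sigma(-v)=\sigma(v)$. It defines the infinite matrix $(\sigma(v-v'))_{v,v'\in\mathbb Z^d}$. Let $A_m$ be its principal submatrix on $\{1,\dots,m\}^d$. The stencil is cooperative exactly when the graph of the infinite matrix has no frustrated cycle.

**Lemma 4.1** *If a symmetric stencil is not cooperative, then $A_m$ satisfies Assumption 1 for all sufficiently large $m$.*

*Proof* Let $C_0$ be a shortest frustrated cycle. A chord would split it into two shorter cycles, one of them frustrated. So $C_0$ has no chords.

Choose a linear function $h:\mathbb R^d\to\mathbb R$ that is injective on $\mathbb Z^d$, and call its value the height. Let $w$ be the highest point of the support of $\sigma$. Adjacent points differ in height by at most $h(w)$, with equality only if they differ by $\pm w$.

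Suppose that $C_{k-1}$ has been constructed. Let $p$ and $p'$ be its highest and second highest points. At least one of the two neighbors of $p$ on the cycle differs from $p-w$. Hence

$$h(p)-h(w)<h(p')<h(p). \tag{15}$$

Put $B_k=\{p'+w,\ p+w\}$. By (15), both points are higher than all of $C_{k-1}$. Within $C_{k-1}$, the point $p+w$ is adjacent only to $p$. The point $p'+w$ is adjacent to $p'$, possibly to $p$, and to nothing else. So the block indexed by $B_k$ and $C_{k-1}$ has exactly two nonzero columns. They form a triangular matrix with both diagonal entries equal to $\sigma(w)\ne0$.

The reflection $v\mapsto p+p'+2w-v$ preserves the infinite matrix and the set $B_k$. Let $C_k$ be the image of $C_{k-1}$. It is a frustrated cycle without chords, it lies above $B_k$, and its block with $B_k$ has the required form. Its lowest point is $p'+2w$. By (15), this point is higher than $p$ by more than $h(w)$.

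Thus consecutive cycles are separated in height by more than $h(w)$, and $B_k$ lies between $C_{k-1}$ and $C_k$. All the zero blocks in Assumption 1 follow. After $r$ steps, translate the resulting finite configuration into the grid. □

**Theorem 4.1** *Let $\sigma$ be a symmetric stencil on $\mathbb Z^d$ for which every $A_m$ is positive definite.*

1. *Suppose that $\sigma$ is cooperative. For every fixed $m$, both $\mathrm G(A_m)$ and $\mathrm{FG}(A_m)$ are solvable in polynomial time, and $\kappa$-instances need only polylogarithmically many evaluations of $g$. With $m$ part of the input, both problems are in CLS.*
2. *Suppose that $\sigma$ is not cooperative. There is $m_0$ such that, for every fixed $m\ge m_0$, $\mathrm G(A_m)$ is PPAD-complete and $\mathrm{FG}(A_m)$ is CLS-complete. For some $c>0$, deterministic methods need $\Omega(\kappa^c)$ evaluations of $f$ and $g$ on $\kappa$-instances in the worst case.*

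*Proof* The first assertion follows from Theorem 3.1. The second follows from Lemma 4.1 and Theorem 3.2. □

Assumption 1 concerns only a principal submatrix. The second assertion therefore also holds, on sufficiently large grids, after any rational change of the entries within a fixed distance of the boundary that keeps the matrix symmetric and positive definite.

Table 1 lists standard schemes. Each has a nonnegative symbol that is not identically zero, so each $A_m$ is positive definite.

**Table 1** Complexity with the gradient alone on a sufficiently large fixed grid

| Operator | Stencil | Entries on a frustrated triangle | $\mathrm G(A_m)$ |
|---|---|---|---|
| $-u''$ | $(-1,2,-1)$ | none | polynomial |
| negative Laplacian | $(2d+1)$-point | none | polynomial |
| $-u''$ | $\frac1{12}(1,-16,30,-16,1)$ | $-\frac43,-\frac43,\frac1{12}$ | PPAD-complete |
| $u''''$ | $(1,-4,6,-4,1)$ | $-4,-4,1$ | PPAD-complete |
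| planar biharmonic | 13-point | $-8,-8,1$ | PPAD-complete |
| $-u_{xx}-u_{xy}-u_{yy}$ | central differences | $-1,-1,\frac14$ | PPAD-complete |

## 5 Conclusions

For semilinear systems with a symmetric positive definite stencil on a large fixed grid, the sign condition of the comparison principle decides the complexity. When it holds, the gradient alone gives a polynomial-time method. When it fails, the gradient-only problem is as hard as the general Brouwer problem, and supplying function values lowers its complexity exactly to CLS.

The hardness results are worst-case statements about the discrete system. They use nonmonotone, rapidly varying nonlinearities and exponentially small tolerances, and they make no claim about the continuous boundary value problem. Two cases remain unclassified: noncooperative matrices that do not satisfy Assumption 1, beginning with a single frustrated triangle, and polynomial-time solvability for general cooperative stencils on growing grids.
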